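# Recharging Bandits with Many Plays: A Constant Integrality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a recharging bandit, the payoff of an arm depends on the time since it was last played, and $k$ arms may be played per round. The known roundings of the natural linear programming relaxation lose a fraction of order $k^{-1/2}$ of its value, which can amount to order $\sqrt k$ per round. We show that the loss need not grow with $k$. For arbitrary monotone payoffs in $[0,1]$, a periodic policy computable in polynomial time is within $6$ of the relaxation. For concave payoffs we obtain the ratio $1-6/k$, and six extra plays per round recover the full value. Both losses are of optimal order, and both guarantees can be learned with $\widetilde O(\sqrt T)$ regret. The rounding theorem behind these results also solves windows scheduling with at most five channels more than the density bound, where the previous excess was logarithmic.

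## 1 Introduction

Many actions lose their effect when they are repeated and regain it after a pause. A recommendation, a discount or a reminder is worth less on the day after it was last used than a month later. Recharging bandits model this by letting the mean payoff of each arm depend on its *delay*, the number of rounds since its last play.

As an example, take a retailer that can promote $k$ products each day. Some products recover their appeal in three days, others in several weeks. If the limit of $k$ promotions had to hold only on average, planning would be a linear program (LP). Its solution would give each selected product $i$ a period $d_i$, with $\sum_i 1/d_i\le k$.

The limit, however, holds every day. Products with pairwise coprime periods all fall due together sooner or later, however their calendars are shifted. Some promotions must then be moved or cancelled. The value lost in this way is the *integrality gap* of the relaxation.

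Two different methods, due to Simchi-Levi, Zheng and Zhu (2021) and to Papadigenopoulos, Caramanis and Shakkottai (2022), bound the relative loss by $O(k^{-1/2})$. This is the scale on which the daily demand fluctuates when the calendars are shifted at random. Those results leave open whether a loss of order $\sqrt k$ per round is inherent in the relaxation.

This paper shows that it is not. We prove that any list of periods can be adjusted, all upward or all downward, so that the resulting calendars fit together with less than one unit of unused capacity. The adjustment changes the total frequency $\sum_i1/d_i$ by at most $5$, whatever the number of arms and the sizes of the periods.

We obtain four results. First, for monotone payoffs in $[0,1]$, the worst-case gap lies between $1/48$ and $6$ per round for every $k$. Second, for concave payoffs the worst-case ratio is $1-\Theta(1/k)$. Third, under monotonicity alone the worst-case *ratio* of periodic policies is $1-\Theta((k\log k)^{-1/2})$, which explains why the first guarantee is additive. Fourth, the first two guarantees are attained with $\widetilde O(\sqrt T)$ regret when the payoffs are unknown.

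Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 describes the relaxation and its extreme points. Section 5 proves the rounding theorem, and Section 6 derives the bounds on the gap. Section 7 treats learning, and Section 8 concludes. The Appendix works through a small example.

## 2 Related Literature

Kleinberg and Immorlica (2018) introduced recharging bandits and gave an approximation scheme for concave payoffs with one play per round. Basu, Sen, Sanghavi and Shakkottai (2019) studied blocking bandits, in which an arm is unavailable for a fixed time after each play, and proved the ratio $1-1/e$ for the greedy policy.

Simchi-Levi et al. (2021) allowed $k$ plays and arbitrary monotone payoffs. They obtained the ratio $1-O(k^{-1/2})$ with purely periodic policies, together with $\widetilde O(\sqrt T)$ regret against that guarantee. Papadigenopoulos et al. (2022) improved the ratio to $1-k^k/(e^kk!)\approx1-(2\pi k)^{-1/2}$ by shifting the calendars at random. Foussoul, Goyal, Papadigenopoulos and Zeevi (2023) extended this line of work to last-switch-dependent payoffs.

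Our first step is the standard observation that an extreme point of an LP with few coupling constraints has few fractional components. For one-shot allocation this observation is the basis of constant bounds on the gap, as in Cerulli (2026). Its version for the present LP is due to Papadigenopoulos et al. (2022). In our setting it is not enough, because the selected periods must still be made compatible in every round.

That second step belongs to periodic scheduling. In *windows scheduling*, page $i$ must be broadcast at least once in every $d_i$ rounds, and each channel carries one page per round. At least $h=\sum_i1/d_i$ channels are necessary, and Bar-Noy and Ladner (2003) showed that $h+O(\log h)$ suffice. The one-channel case is the pinwheel problem (Holte et al., 1989; Kawamura, 2024). Rounding periods and serving several jobs in rotation are standard operations in this literature. Setting small items aside to fill gaps is standard in bin packing (Fernandez de la Vega and Lueker, 1981).

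We use these operations, and add two ingredients that are, to our knowledge, new:

- Jobs of period $d$ are merged in groups whose size is the least prime factor of $d$. Composite periods then cost a constant in total, and a prime period $p$ costs at most $1/p$.
- The sum of $1/p$ diverges, so we stop merging at a level $y$ chosen from the instance and fill the remaining gaps with long-period jobs. Only the primes between $y$ and $4y^2$ are charged in full, and their reciprocals have a bounded sum.

## 3 The recharging bandit problem

### 3.1 Delays and payoffs

There are $n$ arms, and at most $k$ of them are played in each round $t=1,\dots,T$. Every arm counts as played in round $0$. A play of arm $i$ with delay $\tau\ge1$ has mean payoff $\mu_i(\tau)\in[0,1]$.

As in Papadigenopoulos et al. (2022), recovery takes finite time: there is a known $D$ with $\mu_i(\tau)=\mu_i(D)$ for $\tau\ge D$. An instance is thus an $n\times D$ table. We write $\mathrm{OPT}_k(T)$ for the largest expected total payoff of any policy.

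Each result uses one of the following two assumptions.

**Assumption 1** (*Monotone recovery*). For every $i$, $\mu_i(\tau)$ is nondecreasing in $\tau$.

**Assumption 2** (*Sublinear recovery*). For every $i$, $\mu_i(\tau)/\tau$ is nonincreasing in $\tau$.

Assumption 1 covers the step functions of blocking bandits. Assumption 2 holds whenever $\mu_i$ is concave with $\mu_i(0)=0$.

### 3.2 Periodic policies

**Definition 1** (Periodic policy). A periodic policy gives each arm a period $q_i\in\{1,2,\dots\}\cup\{\infty\}$ and an offset $s_i$. It plays arm $i$ in the rounds $t\equiv s_i \pmod{q_i}$, and never if $q_i=\infty$. Its *width* is the largest number of arms played in a round. Its *value* is
$$V=\sum_{i:\,q_i<\infty}\frac{\mu_i(q_i)}{q_i}.$$

**Lemma 1** (Finite horizons). *Over any $\ell$ consecutive rounds, and from any initial delays, a periodic policy collects mean payoff at least $\ell V-2n$.*

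*Proof.* An arm with $q_i<\infty$ is played at least $\ell/q_i-1$ times. All these plays except the first have delay $q_i$, and $\mu_i(q_i)\le1$. ∎

## 4 Linear programming relaxation

### 4.1 An upper bound on all policies

Let $x_{i\tau}$ represent the frequency with which arm $i$ is played with delay $\tau\le D$. The relaxation is
$$
\mathrm{LP}_k=\max_{x\ge0}\ \sum_{i,\tau}\mu_i(\tau)x_{i\tau}
\quad\text{s.t.}\quad
\sum_{i,\tau}x_{i\tau}\le k,\qquad
\sum_\tau \tau\,x_{i\tau}\le1\ \text{ for all } i. \tag{1}
$$
The two lemmas of this section are essentially those of Papadigenopoulos et al. (2022). We include their short proofs.

**Lemma 2** (Upper bound). $\mathrm{OPT}_k(T)\le T\cdot\mathrm{LP}_k$.

*Proof.* Fix a policy and truncate delays at $D$. Let $Tx_{i\tau}$ be the expected number of plays of arm $i$ with truncated delay $\tau$. There are at most $kT$ plays, and the delays of one arm add up to at most $T$. Hence $x$ is feasible. The expected payoff is $T$ times its objective value. ∎

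### 4.2 Extreme points

**Lemma 3** (One period per arm). *In polynomial time one can find a set $I$ of arms and periods $d_i\in\{1,\dots,D\}$ satisfying (a), and another such choice satisfying (b):*

*(a) $\sum_{i\in I}1/d_i\le k$ and $\sum_{i\in I}\mu_i(d_i)/d_i\ge\mathrm{LP}_k-1$;*

*(b) $\sum_{i\in I}1/d_i\le k+1$ and $\sum_{i\in I}\mu_i(d_i)/d_i\ge\mathrm{LP}_k$.*

*Proof.* Add slack variables to the $n+1$ constraints of (1) and take an optimal basic solution. It has at most $n+1$ positive variables. The constraints of different arms involve disjoint sets of variables, and each needs at least one positive variable.

So all arms, with at most one exception, have exactly one positive variable. If it is the slack, the arm is unused. Otherwise $x_{id_i}=1/d_i$ for a single $d_i$, and we put $i$ in $I$.

An exceptional arm $i$ contributes
$$\sum_\tau(\tau x_{i\tau})\frac{\mu_i(\tau)}{\tau}\le\max_\tau\frac{\mu_i(\tau)}\tau\le1.$$
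Omitting it gives (a). Including it with a period that attains this maximum gives (b). ∎

## 5 Rounding the periods

This section does not involve payoffs. We are given positive integers $d_1,\dots,d_n$ and a *direction*. In the upward direction periods may only increase, possibly to $\infty$. In the downward direction they may only decrease. We set $1/\infty=0$.

### 5.1 Items and channels

**Definition 2** (Item). An item consists of a set of arms, a period $d$, and a residue class $j_i+m_i\mathbb Z$ for each of its arms, such that these classes partition $\mathbb Z$. The current period of arm $i$ is $m_id$. The *load* of the item is $1/d=\sum_i1/(m_id)$.

Giving the item an offset $s$ means playing arm $i$ in the rounds $s+d(j_i+m_i\mathbb Z)$. The item then uses exactly one play in each round of $s+d\mathbb Z$. Initially arm $i$ is an item by itself, with period $d_i$ and $m_i=1$. We use two operations.

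*Merging.* Take $r$ items of the same period $d$, where $r$ divides $d$, and number them $l=0,\dots,r-1$. Replace them by one item of period $d/r$, in which an arm from item $l$ has the class $(l+rj_i)+rm_i\mathbb Z$. These classes partition $\mathbb Z$. The periods of the arms and the total load do not change.

*Rounding.* Change the period of an item from $d$ to $d'$ in the permitted direction. The *cost* is $|1/d-1/d'|$. Rounding to $\infty$ discards the item.

All roundings move periods in the same direction. Therefore, if $q_i$ denotes the final period of arm $i$,
$$\text{total cost}=\sum_i\Big|\frac1{q_i}-\frac1{d_i}\Big|. \tag{2}$$

A *channel* is a set of items with offsets whose progressions are pairwise disjoint. It uses at most one play per round, and it is *full* if its load is $1$. Our aim is to place all items in channels that are full, with at most one exception.

### 5.2 Sweeping a block

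For $L=2,4,8,\dots$, *block $L$* is the set of periods $L<d\le2L$. Let $P(d)$ be the least prime factor of $d$.

To *sweep* block $L$, visit its periods in increasing order if the direction is upward, and in decreasing order otherwise. At period $d$, do the following.

1. Merge items of period $d$ in groups of $P(d)$ until fewer than $P(d)$ remain.
2. *Push* each remaining item, that is, round it to $d+1$ (upward) or to $d-1$ (downward).

There is one exception. In the upward direction, an item remaining at $d=2L$ is discarded instead of pushed.

A merged item has period $d/P(d)\le L$. So every item that survives the sweep ends with period at most $L$.

**Lemma 4** (Cost of sweeping). *Suppose that each block is swept at most once.*

*(a) Pushes from composite periods cost less than $0.55$ over all blocks together.*

*(b) Let block $L=2^j$ hold load $w$ when its sweep begins. Pushes from its prime periods cost at most*
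$$\min\Big\{\frac12,\ \frac2j,\ \frac{w+1/2}{L}\Big\}.$$

*(c) Discarding in block $L$ costs at most $1/(2L)$.*

*Proof.* At most $P(d)-1$ items are pushed from $d$. In either direction, each push costs at most $1/(d(d-1))$.

(a) The even periods cost at most
$$\sum_{d=4,6,8,\dots}\frac1{d(d-1)}=\ln2-\frac12<0.194.$$
An odd composite $d$ has $d\ge9$ and $P(d)\le\sqrt d$, so it costs at most $(\sqrt d-1)/(d(d-1))<d^{-3/2}$. By convexity,
$$\sum_{d=9,11,13,\dots}d^{-3/2}\le\frac12\int_8^\infty x^{-3/2}\,dx<0.354.$$

(b) A prime $p$ in the block costs at most $1/p<1/L$. These primes are odd, so there are at most $L/2$ of them. This gives the first bound.

The product of these primes divides $\binom{2L}{L}\le4^L$, and each exceeds $2^j$. So there are at most $2L/j$ of them, which gives the second bound.

For the third, let $n_p$ be the number of items of period $p$ when the sweep begins. The period visited just before $p$, if any, is even, so at most one item is pushed into $p$. Hence at most $n_p+1$ items are pushed from $p$, each at cost at most $1/(pL)$. Now use $\sum_pn_p/p\le w$ and $\sum_p1/p\le1/2$.

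(c) Since $P(2L)=2$, at most one item is discarded. ∎

### 5.3 The sweep-and-fill algorithm

For $L\ge64$, let $y(L)$ be the largest power of two with $y(L)^2\le L$. Thus $y(L)\ge8$ and $L\le2y(L)^2$. We call block $L$ *heavy* if $L\ge64$ and its current load is at least $y(L)$.

By Lemma 4(b), a large block that is not heavy is cheap to sweep. A heavy block holds enough small items to fill the gaps left by all periods up to $y(L)$.

---

**Algorithm 1. Sweep-and-fill**

1. *Descend.* Go through the blocks from the highest occupied one down to block $2$. Sweep each block that is not heavy when it is reached. At the first heavy block, go to step 3.

2. *No heavy block.* All periods are now $1$ or $2$. Give each item of period $1$ its own channel. Put the items of period $2$ two to a channel, with offsets $0$ and $1$. Stop.

3. *Reserve.* Let $L$ be the heavy block and $y=y(L)$. Set aside items from this block, one at a time, until their load is at least $y$. Call them *fillers*.

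4. *Sweep.* Without the fillers, sweep blocks $L,L/2,\dots,y$. All other items now have period at most $y$.

5. *Pack.* For each $d\le y$, put the items of period $d$ into channels, $d$ to a channel, with distinct offsets modulo $d$. Each unused residue class of the last such channel is a *slot* of period $d$. List all these slots. Extend the list by fresh channels, each regarded as one slot of period $1$.

6. *Fill.* Sort the fillers by decreasing period (upward) or increasing period (downward). While fillers remain, take the next slot $s+d\mathbb Z$, and let $e$ be the period of the first remaining filler. Set
$$r=\lceil e/d\rceil\ \text{ (upward)},\qquad r=\lfloor e/d\rfloor\ \text{ (downward)}.$$
Round the next $r$ fillers, or all of them if fewer remain, to period $rd$. Give them the offsets $s,s+d,s+2d,\dots$

---

In step 6 we have $r\ge1$, because $e>L\ge y\ge d$. The sorting ensures that every filler is rounded in the permitted direction. A slot that receives $r$ fillers is filled exactly.

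**Lemma 5** (Filling). *Step 6 costs at most $27/16$. After it, every channel in use is full, except possibly the last.*

*Proof.* Consider the group of fillers placed in one slot of period $d$. Let $e$ and $e'$ be the first and last periods in the group before rounding. Any period $f$ in the group satisfies $f>L$ and $|rd-f|\le d+|e-e'|$. The group has at most $r$ members, so it costs at most
$$r\cdot\frac{d+|e-e'|}{L\,rd}\le\frac{1+|e-e'|}{L}.$$
The fillers are sorted and their periods lie in $(L,2L]$. Hence the terms $|e-e'|$ add up to at most $L$ over all groups.

Next we count the groups. Step 5 leaves at most $\sum_{d\le y}(d-1)=y(y-1)/2$ slots in existing channels. Each filler initially has load at least $1/(2L)$, so there are at most $2Ly$ fillers. Every fresh channel except the last receives more than $L$ of them, so at most $2y$ fresh channels are used. Since $y\ge8$, the number of groups is at most
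$$\frac{y(y+3)}2\le\frac{11}{16}y^2\le\frac{11}{16}L.$$
The total cost is therefore at most $1+11/16=27/16$.

The slots in existing channels have total capacity at most $\sum_{d\le y}(1-1/d)<y-2$, again because $y\ge8$. After rounding, the fillers have load at least $y-27/16>y-2$. So they reach the fresh channels. Only the last group can be incomplete, and it lies in the last channel. ∎

### 5.4 The rounding theorem

**Theorem 1** (Periodic rounding). *Let $d_1,\dots,d_n$ be positive integers and fix a direction. Algorithm 1 returns a periodic policy with $q_i\ge d_i$ for all $i$ (upward), or $q_i\le d_i$ for all $i$ (downward), such that*
$$\sum_i\Big|\frac1{q_i}-\frac1{d_i}\Big|\le5
\qquad\text{and}\qquad
\text{width}\le\Big\lceil\sum_i\frac1{q_i}\Big\rceil.$$
*It can be implemented in time polynomial in $n$ and $\log\max_id_i$.*

*Proof.* We check the width, the cost and the running time in turn.

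*Step 1: Width.* At most one channel in use is not full. This is immediate if the algorithm stops at step 2, and it follows from Lemma 5 otherwise. So the number of channels is the total load $\sum_i1/q_i$ rounded up.

*Step 2: Costs common to both cases.* Composite periods cost less than $0.55$. A block $L\ge64$ swept in step 1 has load below $y(L)$. By the third bound of Lemma 4(b), the primes in all such blocks cost at most
$$\sum_{L=64,128,\dots}\frac{y(L)+1/2}{L}
=\sum_{a\ge3}\big(2^{-a}+2^{-a-1}\big)+\frac1{64}=\frac{25}{64}.$$

*Step 3: No heavy block.* The primes in the five blocks $L=2,\dots,32$ cost at most $5/2$. Discarding costs at most $\sum_{L=2,4,\dots}1/(2L)=1/2$. The total is at most
$$0.55+\frac{25}{64}+\frac52+\frac12<4.$$

*Step 4: A heavy block.* Write $y=2^a$, where $a\ge3$. The blocks $2^j$ swept after the fillers are reserved have $a\le j\le2a+1$. By the second bound of Lemma 4(b), their primes cost at most
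$$\sum_{j=a}^{2a+1}\frac2j\le\sum_{j=3}^{7}\frac2j=\frac{153}{70}.$$
Here the sum decreases in $a$ because $\frac1{2a+2}+\frac1{2a+3}<\frac1a$. No block below $8$ is swept, so discarding costs at most $1/8$. With Lemma 5, the total is at most
$$0.55+\frac{25}{64}+\frac{153}{70}+\frac18+\frac{27}{16}<4.94.$$
In both cases, (2) gives the claimed bound.

*Step 5: Running time.* There are at most $n$ items and $O(\log\max_id_i)$ blocks. A merge at $d$ is possible only if $P(d)\le n$, which trial division decides. At most one item is pushed from an even period. A lone item cannot merge, so it can be moved directly to the next occupied period or to the end of the block. Each sweep thus needs $O(n)$ visits. An arm takes part in at most one merge per block, so all numbers have polynomial length. ∎

**Corollary 1** (Windows scheduling). *An instance of windows scheduling with $h=\sum_i1/d_i$ can be scheduled in polynomial time on $\lceil h\rceil+5$ channels, with each page broadcast at equally spaced times on one channel.*

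*Proof.* Apply Theorem 1 in the downward direction. ∎

## 6 Constant integrality gap

### 6.1 Upper bounds

**Theorem 2** (Constant gap). *Periodic policies with the following properties can be computed in polynomial time.*

*(a) Under Assumption 1: width at most $k$ and value at least $\mathrm{LP}_k-6$.*

*(b) Under Assumption 2: width at most $k+6$ and value at least $\mathrm{LP}_k$.*

*(c) Under Assumption 2, for $k\ge7$: width at most $k$ and value at least $(1-6/k)\,\mathrm{LP}_k$.*

*Proof.* (a) Round the periods of Lemma 3(a) upward. Then $\sum_i1/q_i\le k$, so the width is at most $k$. By monotonicity and $\mu_i\le1$,
$$V\ge\sum_{i\in I}\frac{\mu_i(d_i)}{q_i}
\ge\sum_{i\in I}\frac{\mu_i(d_i)}{d_i}-\sum_{i\in I}\Big(\frac1{d_i}-\frac1{q_i}\Big)\ge\mathrm{LP}_k-6.$$

(b) Round the periods of Lemma 3(b) downward. Then $\sum_i1/q_i\le k+6$. Assumption 2 gives $\mu_i(q_i)/q_i\ge\mu_i(d_i)/d_i$ for each $i\in I$.

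(c) Apply (b) with $k-6$ in place of $k$. Scaling a solution of (1) by $1-6/k$ shows that $\mathrm{LP}_{k-6}\ge(1-6/k)\,\mathrm{LP}_k$. ∎

By Lemmas 1 and 2, these three policies collect at least
$$\mathrm{OPT}_k(T)-6T-2n,\qquad \mathrm{OPT}_k(T)-2n,\qquad (1-6/k)\,\mathrm{OPT}_k(T)-2n,$$
respectively.

**Remark 1** (Comparison). The guarantee of Papadigenopoulos et al. (2022) allows a loss of about $\mathrm{LP}_k/\sqrt{2\pi k}$ per round. Part (a) improves on it once $\mathrm{LP}_k$ exceeds about $15\sqrt k$. In particular, when the average payoff per play is bounded away from zero, the relative loss falls from $O(k^{-1/2})$ to $O(1/k)$. Part (c) needs no such condition, and improves on their ratio once $k$ exceeds about $230$. For smaller $k$, their ratio is the better one.

### 6.2 A matching lower bound

The next example uses the well-known fact that the pinwheel instance $(2,3,6)$ has no schedule.

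**Proposition 1** (The gap does not vanish). *For every $k$ there is an instance with concave nondecreasing payoffs such that $\mathrm{LP}_k=k$ and*
$$\mathrm{OPT}_k(T)\le kT-\tfrac16\lfloor T/8\rfloor.$$

*Proof.* Let $\mu_i(\tau)=\min\{\tau,d_i\}/d_i$. Take $k-1$ arms with $d_i=1$, and three arms $A,B,C$ with $d_i=2,3,6$. The solution $x_{id_i}=1/d_i$ shows that $\mathrm{LP}_k=k$.

Call $t\le T$ *covered* for arm $i$ if the arm is played in $[t,t+d_i-1]$. A play with delay $\tau$ newly covers $\min\{\tau,d_i\}$ rounds. So the arm earns $1/d_i$ per covered round. Since $\sum_i1/d_i=k$, each uncovered pair $(i,t)$ lowers the total below $kT$ by at least $1/6$.

Consider eight consecutive rounds. Suppose that, for every $i$, each window of length $d_i$ inside them contains a play of arm $i$. The first $k-1$ arms are then played in all eight rounds, leaving one play per round. Arm $C$ is played in some round $t$ among the middle six. This forces $A$ into rounds $t-1$ and $t+1$, so $B$ misses $[t-1,t+1]$, a contradiction. Hence every eight consecutive rounds contain an uncovered pair. ∎

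The worst-case long-run gap therefore lies between $1/48$ and $6$ under Assumption 1. The worst-case ratio is $1-\Theta(1/k)$ for concave payoffs.

### 6.3 The ratio of periodic policies under monotonicity alone

One may ask whether Theorem 2(a) also holds in the multiplicative form of Theorem 2(c). For periodic policies it does not, and the exact order can be determined. Let $\rho_k$ be the infimum, over instances satisfying Assumption 1 with $\mathrm{LP}_k>0$, of the best value of a periodic policy of width at most $k$, divided by $\mathrm{LP}_k$.

**Theorem 3** (Ratio of periodic policies). *As $k\to\infty$,*
$$1-\rho_k=\Theta\big((k\log k)^{-1/2}\big).$$

*Proof.* Let $\pi(y)$ be the number of primes up to $y$. We use the classical estimates $\pi(y)=\Theta(y/\log y)$ and $\pi(2y)-\pi(y)=\Theta(y/\log y)$. Let $y$ be a power of two within a factor $2$ of $\sqrt{k\log k}$.

*Step 1: A policy.* Start from the periods of Lemma 3(b). Process the blocks $L=2^jy$, $j\ge0$, from the top. With $g=2^{1+\lfloor j/2\rfloor}$, which divides $L$, round each period in the block up to a multiple of $g$. At each of the $L/g$ resulting periods, add a dummy arm of payoff zero if the number of items is odd. Then merge the items in pairs.

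This stage multiplies periods by at most $1+g/L$ and adds load at most $1/g$. Summing over $j$ gives $\sum g/L\le6/y$ and $\sum1/g\le2$. All items now have period at most $y$.

Next, for $d=y,y-1,\dots,2$, add fewer than $P(d)$ dummies of period $d$ so that all items of that period can be merged in groups of $P(d)$, and merge them. The added load is less than $1$ for prime $d$, and less than $d^{-1/2}$ for composite $d$.

We end with at most $K=k+3+\pi(y)+2\sqrt y$ items, all of period $1$. By Assumption 1, their total value is at least $e^{-6/y}\,\mathrm{LP}_k$. Keeping the $k$ most valuable items gives
$$\rho_k\ge e^{-6/y}\,\frac kK=1-O\Big(\frac1y+\frac{y}{k\log y}\Big)=1-O\big((k\log k)^{-1/2}\big).$$

*Step 2: An instance.* Let $m=\Theta(\sqrt{k/\log k})$ be the number of primes in $(y,2y]$. Take $k$ large enough that $8\le m\le k$. For each such prime $p$, create $y/4$ arms with
$$\mu(\tau)=\frac p{2y}\,\mathbf 1\{\tau\ge p\}.$$
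At period $p$, each has value $1/(2y)$. Together these arms have value $A=m/8$ and load at most $m/4$. Add $f=k-\lceil m/4\rceil$ arms with the constant payoff $A/f\le1$. Then $\mathrm{LP}_k\ge2A$.

Consider a periodic policy of width at most $k$. An arm belonging to $p$ whose period is not $p$ loses at least a fraction $1/(p+1)\ge1/(2y)$ of its value. A constant arm whose period is not $1$ loses at least half of its value.

Let $m'$ count the primes $p$ that have an arm of period exactly $p$, and let $f'$ count the constant arms of period $1$. By the Chinese remainder theorem, some round contains at least $m'+f'$ plays. Hence $m'+f'\le k$.

If $m'\le m/2$, the loss from $2A$ is at least $A/(4y)$. Otherwise $f-f'\ge m/2-\lceil m/4\rceil\ge m/8$, and the loss is at least $Am/(16k)$. Therefore
$$1-\rho_k\ge\min\Big\{\frac1{8y},\frac m{32k}\Big\}=\Omega\big((k\log k)^{-1/2}\big).\qquad∎$$

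## 7 Learning unknown payoffs

Suppose now that the table $\mu$ is unknown. Each play reveals an independent reward in $[0,1]$. Its distribution depends only on the arm $i$ and the delay $\tau$ truncated at $D$, and its mean is $\mu_i(\tau)$.

Fix one of the three parts of Theorem 2. Let $\kappa\in\{k,k+6\}$ be its bound on the width and $G(\mu)$ its guaranteed value. We combine it with upper confidence bounds and the doubling rule of Jaksch, Ortner and Auer (2010). For $\delta\in(0,1)$, put $\iota=\ln(2nDT/\delta)$.

---

**Algorithm 2. Optimistic periodic planning**

Repeat the following phase until round $T$.

1. *Estimate.* Let $N_{i\tau}$ and $\hat\mu_i(\tau)$ be the number and the average of past observations of the pair $(i,\tau)$. Set $u_i(\tau)=1$ if $N_{i\tau}=0$, and otherwise
$$u_i(\tau)=\min\Big\{1,\ \hat\mu_i(\tau)+\sqrt{\iota/(2N_{i\tau})}\Big\}.$$

2. *Restore the shape.* Under Assumption 1, set $U_i(\tau)=\min_{\tau\le\sigma\le D}u_i(\sigma)$. Under Assumption 2, set $U_i(\tau)=\min_{\sigma\le\tau}(\tau/\sigma)\,u_i(\sigma)$.

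3. *Plan.* Compute the policy of Theorem 2 for the table $U$.

4. *Play.* Follow it until some pair $(i,\tau)$ has been observed $\max\{1,N_{i\tau}\}$ times in this phase.

---

**Theorem 4** (Regret). *With probability at least $1-\delta$, the mean payoffs of the plays made by Algorithm 2 add up to at least*
$$T\,G(\mu)-4\sqrt{\iota\,nD\kappa T}-2n^2D\,(2+\log_2T).$$

*Proof.* By Hoeffding's inequality and a union bound over pairs and sample counts, with probability at least $1-\delta$ we have, in every phase and for every pair,
$$0\le u_i(\tau)-\mu_i(\tau)\le\sqrt{2\iota/\max\{1,N_{i\tau}\}}. \tag{3}$$
We work on this event.

*Step 1: Optimism.* The table $U$ satisfies the relevant assumption by construction, and $0\le U\le u\le1$. Since $\mu$ satisfies the same assumption and $\mu\le u$, we also have $\mu\le U$. The value of (1) is monotone in the table, so $G(U)\ge G(\mu)$. By Lemma 1, the $U$-payoffs of the plays in a phase of length $\ell$ add up to at least $\ell\,G(\mu)-2n$.

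*Step 2: Number of phases.* A pair that has ended $j$ phases has been observed at least $2^{j-1}$ times. It is observed at most once per round. So there are at most $1+nD(1+\log_2T)\le nD(2+\log_2T)$ phases.

*Step 3: Estimation error.* Suppose the $m$-th observation of a pair occurs in a phase that began with count $N$. The stopping rule gives $m\le2\max\{1,N\}$. By (3), $U$ exceeds $\mu$ on that play by at most $2\sqrt{\iota/m}$.

A pair observed $M$ times thus contributes at most $4\sqrt{\iota M}$. There are $nD$ pairs and at most $\kappa T$ plays, so the Cauchy–Schwarz inequality bounds the total by $4\sqrt{\iota nD\kappa T}$. Summing over the phases completes the proof. ∎

**Remark 2** (No regret with six extra plays). For concave payoffs, part (b) has $TG(\mu)\ge\mathrm{OPT}_k(T)$. A polynomial-time learner with $k+6$ plays per round therefore has $\widetilde O(\sqrt T)$ regret against the best $k$-play policy, with no approximation factor. The improvement over earlier regret bounds lies in the benchmark. We do not claim that the dependence on $n$ and $D$ is optimal.

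## 8 Conclusion

For recharging bandits with bounded monotone payoffs, enforcing the play limit in every round costs only a constant more than enforcing it on average. For concave payoffs, it costs no more than six plays per round. Periodic policies attain both bounds, and they can be computed and learned efficiently. The same rounding reduces the excess in windows scheduling from logarithmic to constant.

We have not determined the best constant between $1/48$ and $6$. Theorem 3 also concerns periodic policies only, and does not determine the worst-case ratio of unrestricted policies under monotonicity alone.

## Appendix. A numerical illustration of sweep-and-fill

*Setup.* Take eight arms with periods $(3,3,5,6,6,6,7,7)$ and total load $347/210$. We round upward.

*Block 4.* Arm 3 is pushed from $5$ to $6$, at cost $1/30$. The four items of period $6$ merge into $\{3,4\}$ and $\{5,6\}$, each of period $3$. Arms 7 and 8 are pushed from $7$ to $8$, at total cost $1/28$. They then merge into $\{7,8\}$, of period $4$.

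*Block 2.* There are now four items of period $3$. The items $\{1\}$, $\{2\}$ and $\{3,4\}$ merge into an item of period $1$. The item $\{5,6\}$ is pushed to $4$, at cost $1/12$. It merges with $\{7,8\}$ into an item of period $2$.

*Result.* No block is heavy, and two channels are used:

| Channel | Repeating pattern | Load |
|---|---|---|
| 1 | 1, 2, 3, 1, 2, 4 | $1$ |
| 2 | 5, –, 7, –, 6, –, 8, – | $1/2$ |

The final periods are $(3,3,6,6,8,8,8,8)$. The cost is $\frac1{30}+\frac1{28}+\frac1{12}=\frac{16}{105}=\frac{347}{210}-\frac32$, in agreement with (2).
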